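\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\ta}{{\tilde a}}
\newcommand{\cond}{\operatorname{cond}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\capa}{\operatorname{cap}}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}

\title{Counting the Dominant Components of a\\ Time-Dependent High-Contrast Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many coarse functions a two-level overlapping preconditioner needs for one implicit time step of a high-contrast diffusion problem. We use linear elements, elementwise constant coefficients and a Cartesian decomposition of the unit square or cube. For arbitrary permeability, porosity and time step, we show that a bounded condition number requires at most twice as many coarse functions as there are disjoint mesh paths along which diffusion crosses an overlap within one step. Up to constants in the count and in the time threshold, this is sharp for the worst medium of any given diffusivity. In two dimensions, if the permeability varies by a bounded factor on the high-permeability region and the mass matrix controls the background, the number is bounded by the perimeter and area of that region, whatever its shape. The analogous statement in three dimensions is false. In both dimensions, a high-permeability piece that satisfies a Poincar\'e inequality counts only in proportion to its diameter. The upper bounds are realized by coarse spaces built from eigenproblems around the overlaps.
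\end{abstract}

\section{Introduction}
Flow in fractured rock and heat conduction in composites are described by
\begin{equation}\label{eq:model}
 \phi\,\partial_t u-\nabla\cdot(\kappa\nabla u)=f,
\end{equation}
where $\kappa$ is a permeability or conductivity and $\phi$ is a porosity or heat capacity. An implicit time step leads to the matrix $M+\Delta t\,A$. For moderate coefficients, overlapping subdomains of size $H$ precondition this matrix without a coarse space when $\Delta t\lesssim H^2$ \cite{Cai}. Highly permeable channels destroy this property, and the size of the coarse problem then depends on the medium.

Robust coarse spaces can be built from multiscale basis functions for suitable inclusions \cite{GLS}, and from local eigenproblems in general \cite{GE1,GE2,EGLW,GenEO,HS}. The spectral methods guarantee the condition number, but their dimension is known only after the eigenproblems have been solved. The a priori counts that we know of are of two kinds. One assigns a function to each high-permeability component \cite{GE1,DNSS}, with constants that depend on the geometry through weighted Poincar\'e inequalities \cite{PS}. The other comes from eigenvalue decay estimates \cite{BL,MSD}, with constants that depend on the contrast. It is also known that multiscale partitions of unity remove isolated inclusions from the count \cite{GE2,EGLW}. In the plane, the interface eigenproblems of \cite{GLR} are observed to need one function per crossing channel, but for a fixed number of functions the condition number bound there grows under mesh refinement.

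Wang, Li and Leung \cite{WLL} recently treated \eqref{eq:model} with $\phi=1$. They keep only the \emph{dominant components} of a nonlocal multicontinuum space \cite{NLMC}, that is, one function for each connected high-permeability piece of each coarse element. They prove that this is enough when $\Delta t\asymp H^2$, the overlap is generous, and each piece has bounded internal contrast and a uniform Poincar\'e inequality. They point to a small high-permeability volume as the source of the savings.

In this paper we ask which feature of the medium actually governs the number of dominant components. Let $N(\Lambda)$ be the smallest dimension of any coarse space for which the two-level additive method has condition number at most $\Lambda$. We work with linear elements on a shape-regular mesh, elementwise constant coefficients, and cubic subdomains with overlap $\delta\le H$. Throughout, $c$ and $C$ are positive constants that depend only on the dimension and the shape regularity.

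Our first answer is a count of paths. Let $\alpha=\kappa/\phi$ be the diffusivity, and give a mesh path the travel time $(\sum h_T/\sqrt{\alpha_T})^2$. For each overlap slab, take the largest number of disjoint paths that cross it, away from $\partial\Omega$, in time less than $t^2\Delta t$. Let $\nu(t)$ be the sum of these numbers. Theorems~\ref{thm:menger} and~\ref{thm:lower} give, for every $\alpha$, every $\Delta t$ and every $\Lambda\ge C^2$,
\begin{equation}\label{eq:main}
 c\,\nu\bigl(c\Lambda^{-1/2}\bigr)\ \le\ \sup_{\kappa/\phi=\alpha}N(\Lambda)\ \le\ 2\,\nu\bigl(C\Lambda^{-1/2}\bigr).
\end{equation}
The upper bound needs no separation into phases and no Poincar\'e inequality. The lower bound concerns the worst medium, whose porosity is in general not constant. For an individual medium with thick homogeneous channels, the path count is too large.

Our second answer covers such media. Suppose that $\kappa$ varies by a bounded factor on a set $F$, and that $\alpha\Delta t\lesssim\delta^2$ outside $F$. In the plane, Theorem~\ref{thm:plane} gives a bounded condition number with
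\begin{equation}\label{eq:perimeter}
 \dim V_0\le C\bigl(|\partial F|/\delta+|F|/\delta^2\bigr).
\end{equation}
The set $F$ may have any number of components, necks and near contacts. In three dimensions no bound by surface area and volume exists. In both dimensions, under the geometric hypotheses of \cite{WLL} and for $0<\Delta t\lesssim H^2$, Theorem~\ref{thm:pieces} charges a piece of diameter $a$ only $Ca/H$ functions, where \cite{WLL} charges one. Volume alone gives only a mesh-dependent bound, whose order we determine. Unlike the space of \cite{WLL}, our coarse spaces require eigenproblems and depend on $\Delta t$.

The main observation is that constraints can be averaged. A sharp cut through an overlap meets few channels, but a discontinuous cutoff has large energy. A smooth cutoff has small energy, but it meets every channel and grain in the overlap. By taking a trace over the troublesome eigenfunctions and averaging over random sharp cuts, we obtain the constraint count of the first together with the condition number of the second. Several ingredients are borrowed. The eigenproblem is of the type in \cite{GE2,EGLW}, and the two coarse spaces follow \cite{CEM,GCEL} and \cite{GenEO}. The path length is a discrete Agmon distance \cite{Agmon}. Traces over a moving surface were used to count harmonic functions in \cite{LW}, and cutting a dual potential at a random level is a standard device in network flows.

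Section~\ref{sec:prelim} fixes the setting and Section~\ref{sec:coarse} constructs the coarse spaces. Section~\ref{sec:count} bounds their dimension. Section~\ref{sec:lower} gives lower bounds and analytic examples.

\section{Preliminary}\label{sec:prelim}
\subsection{The discrete problem}
Let $\Omega=(0,1)^d$ with $d=2,3$. Let $\mathcal T^h$ be a conforming shape-regular simplicial mesh, not necessarily quasi-uniform, with element diameters $h_T$. The coefficients $\kappa$ and $\phi$ are positive and constant on each element. Let $V_h$ be the continuous piecewise linear functions, $V_{h,0}$ those vanishing on $\partial\Omega$, and $I_h$ the nodal interpolant. The implicit Euler matrix $M+\Delta t\,A$ represents the form
\[
 \ta(u,v)=\int_\Omega\phi\,uv+\Delta t\int_\Omega\kappa\nabla u\cdot\nabla v
\]
on $V_{h,0}$. We write $\ta_G$ and $\|\cdot\|_{\ta(G)}$ when the integrals are restricted to $G$.

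An \emph{edge} $e$ is an element $T$ together with two of its nodes $x,z$, in a fixed order. A geometric edge thus appears once for each element containing it, and $e\subset G$ means $T\subset G$. Put
\[
 D_ev=v(x)-v(z),\quad \overline v_e=\tfrac12\bigl(v(x)+v(z)\bigr),\quad
 c_e=c_T=\Delta t\,\kappa_Th_T^{d-2},\quad m_T=\phi_Th_T^d .
\]
Then $D_e(uv)=\overline u_eD_ev+\overline v_eD_eu$. By scaling, with constants $c$ and $C$,
\begin{equation}\label{eq:equiv}
 \|v\|_{\ta(T)}^2\asymp c_T\sum_{e\subset T}(D_ev)^2+m_T\sum_{x\in T}v(x)^2,
\end{equation}
and the same equivalence holds for the stiffness and mass parts separately.

\subsection{Two-level overlapping preconditioner}
Divide $\overline\Omega$ into cubes $K_i$ of side $H\le1/2$ and centers $z_i$, and let $0<\delta\le H$. We assume that the mesh resolves the hyperplanes $x_k=jH$ and $x_k=jH\pm\delta/2$ for $1\le j<1/H$. Set
\[
 \rho_i(x)=\|x-z_i\|_\infty-H/2,\qquad \omega_i=\{x\in\overline\Omega:\rho_i(x)\le\delta/2\}.
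\]
Let $\mathcal N_i$ be the set of nodes with $\rho_i<\delta/2$, and let $V_i$ consist of the functions in $V_{h,0}$ that vanish at all other nodes. Given a coarse space $V_0\subset V_{h,0}$, let $P_i$ be the $\ta$-orthogonal projection onto $V_i$ and let $P=\sum_{i\ge1}P_i$. The preconditioned operator is $P_0+P$. We denote its condition number by $\cond(V_0)$ and define
\[
 N(\Lambda)=\inf\{\dim V_0:\ \cond(V_0)\le\Lambda\}.
\]

An element lies in at most $2^d$ subdomains, so
\begin{equation}\label{eq:overlap}
 \Bigl\|\sum_{i\ge1}v_i\Bigr\|_{\ta(T)}^2\le2^d\sum_{i\ge1}\|v_i\|_{\ta(T)}^2\qquad(v_i\in V_i),
\end{equation}
and $1\le\lambda_{\max}(P_0+P)\le2^d+1$. We also use the identity \cite[Chapter~2]{TW}
\begin{equation}\label{eq:lions}
 \ta\bigl((P_0+P)^{-1}v,v\bigr)=\min\Bigl\{\sum_{i\ge0}\|v_i\|_\ta^2:\ v=\sum_{i\ge0}v_i,\ v_i\in V_i\Bigr\},
\end{equation}
which includes the case $V_0=\{0\}$.

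\section{Construction of the coarse space}\label{sec:coarse}
\subsection{Harmonic cutoffs and auxiliary spaces}
We describe the overlaps by \emph{gates}. A gate $g$ consists of a $1$-Lipschitz function $\rho_g$, a width $\delta_g$ and a union $\Omega_g$ of coarse cubes. We use one of two families.
\begin{itemize}
\item \textbf{Slabs.} For $1\le k\le d$ and $1\le j<1/H$, take $\rho_g=x_k-jH+\delta/2$, $\delta_g=\delta$ and $\Omega_g=\{|x_k-jH|\le H\}$.
\item \textbf{Rings.} For each cube $K_i$, take $\rho_g=\rho_i$, $\delta_g=\delta/2$ and $\Omega_g=\{\rho_i\le H\}$.
\end{itemize}
Slabs will give sharp counts, and rings will give local basis functions. Let $X_g$ be the nodes with $\rho_g\le0$, and $Y_g$ the nodes with $\rho_g\ge\delta_g$. Let $O_g\subset\Omega_g$ be the union of the elements whose nodes lie neither all in $X_g$ nor all in $Y_g$. In either family an element lies in at most $3^d$ of the sets $\Omega_g$, and the following holds.
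\begin{itemize}
\item[(G)] A set of nodes that misses $X_g$ or $Y_g$ for each $g$ is contained in some $\mathcal N_i$.
\end{itemize}
For rings, take any cube that the set meets. For slabs, take in each direction $k$ the first $j$ for which the set meets $X_g$, or $j=1/H$ if there is none. Then $(j-1)H-\delta/2<x_k<jH+\delta/2$ on the set.

Let $\theta_g\in V_h$ minimize $\sum_ec_e(D_e\theta)^2$ subject to $\theta=1$ on $X_g$ and $\theta=0$ on $Y_g$. Truncation shows that $0\le\theta_g\le1$. Moreover $D_e\theta_g=0$ unless $e\subset O_g$, and
\begin{equation}\label{eq:harmonic}
 \sum_ec_e\,D_e\theta_g\,D_ew=0\qquad\text{whenever }w=0\text{ on }X_g\cup Y_g.
\end{equation}
Define
\[
 s_g(u,v)=\sum_ec_e(D_e\theta_g)^2\,\overline{uv}_e,
\]
a discrete version of $\Delta t\int\kappa|\nabla\theta_g|^2uv$. On the functions of $V_{h,0}$ that vanish at the nodes outside $\Omega_g$, solve
\begin{equation}\label{eq:eig}
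 s_g(\psi,v)=\mu\,\ta_{\Omega_g}(\psi,v).
\end{equation}
For $\Lambda\ge1$, let $V_{\mathrm{aux},g}$ be the span of the eigenfunctions with $\mu>\Lambda$. Let $n_g(\Lambda)$ be its dimension, and put $n(\Lambda)=\sum_gn_g(\Lambda)$. Then
\begin{equation}\label{eq:aux}
 s_g(v,v)\le\Lambda\|v\|_{\ta(\Omega_g)}^2\qquad\text{if }\ta_{\Omega_g}(v,\psi)=0\text{ for all }\psi\in V_{\mathrm{aux},g}.
\end{equation}

\begin{lem}\label{lem:pou}
There are nonnegative $\chi_i\in V_h$, vanishing at the nodes outside $\mathcal N_i$, such that $\sum_i\chi_i=1$ and, for every element $T$ and every $v\in V_h$,
\[
 \sum_i\|I_h(\chi_iv)\|_{\ta(T)}^2\le C\Bigl(\|v\|_{\ta(T)}^2+\sum_g\sum_{e\subset T}c_e(D_e\theta_g)^2\,\overline{v^2}_e\Bigr).
\]
\end{lem}
\begin{proof}
Take independent uniform variables $U_g\in(0,1)$, and give each node $x$ the label $J(x)=\{g:U_g<\theta_g(x)\}$. The nodes that can receive a given label $J$ miss $Y_g$ for $g\in J$ and miss $X_g$ for $g\notin J$. By (G) they lie in some $\mathcal N_{i(J)}$. Let $\chi_i(x)$ be the probability that $i(J(x))=i$.

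The ends of $e$ receive different labels with probability at most $\sum_g|D_e\theta_g|$. Hence $\sum_i|D_e\chi_i|\le2\sum_g|D_e\theta_g|$, and at most $3^d$ terms on the right are nonzero. The product rule gives
\[
 \sum_i\bigl(D_e(\chi_iv)\bigr)^2\le2(D_ev)^2+8\cdot3^d\,\overline{v^2}_e\sum_g(D_e\theta_g)^2 .
\]
Since $\sum_i\chi_i^2\le1$, the claim follows from \eqref{eq:equiv}.
\end{proof}
For rings we take $i(J)=\min J$, which gives the local formula $\chi_i=I_h\bigl(\theta_i\prod_{j<i}(1-\theta_j)\bigr)$.

\subsection{Energy minimizing and local coarse spaces}
Let $W_0\subset V_{h,0}$ consist of the functions that satisfy the constraints in \eqref{eq:aux} for all $g$. Its $\ta$-orthogonal complement $V_0^{\rm glo}$ is the space of constrained energy minimizers.

For rings there is also a local space. Let $\omega_i^+=\{\rho_i\le2H\}$. On $V_{h,0}|_{\omega_i^+}$, solve
\[
 \ta\bigl(I_h(\chi_i\psi),I_h(\chi_iv)\bigr)=\mu\,\ta_{\omega_i^+}(\psi,v).
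\]
Let $V_0^{\rm loc}$ be spanned by the functions $I_h(\chi_i\psi)\in V_i$ with $\mu>C_1\Lambda$, where $C_1$ is the constant in \eqref{eq:C1} below.

\begin{thm}\label{thm:coarse}
Let $\Lambda\ge1$. For either family, $\dim V_0^{\rm glo}\le n(\Lambda)$ and $\cond(V_0^{\rm glo})\le C\Lambda$. In particular,
\[
 N(C\Lambda)\le n(\Lambda).
\]
For rings, $\dim V_0^{\rm loc}\le3^dn(\Lambda)$ and $\cond(V_0^{\rm loc})\le C\Lambda$.
\end{thm}
\begin{proof}
The space $W_0$ is defined by $n(\Lambda)$ constraints. Write $v=v_0+w$ with $v_0\in V_0^{\rm glo}$ and $w\in W_0$, and put $v_i=I_h(\chi_iw)$. Lemma~\ref{lem:pou} and \eqref{eq:aux} give $\sum_{i\ge1}\|v_i\|_\ta^2\le C\Lambda\|w\|_\ta^2$. Since $\|v_0\|_\ta^2+\|w\|_\ta^2=\|v\|_\ta^2$, the first claim follows from \eqref{eq:lions}.

For the second, $O_g$ shares an element with $\omega_i$ only if the cube of the ring $g$ touches or equals $K_i$. We then write $g\sim i$, and we have $\Omega_g\subset\omega_i^+$. By Lemma~\ref{lem:pou} and \eqref{eq:aux},
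\begin{equation}\label{eq:C1}
 \|I_h(\chi_iv)\|_\ta^2\le C_1\Lambda\|v\|_{\ta(\omega_i^+)}^2
\end{equation}
on a subspace of codimension at most $\sum_{g\sim i}n_g(\Lambda)$. At most that many eigenfunctions are retained on $\omega_i^+$, which proves the dimension bound. Let $\Pi_i$ be the $\ta_{\omega_i^+}$-orthogonal projection onto them, and put $v_i=I_h(\chi_i(v-\Pi_iv))$. Then $\sum_i\|v_i\|_\ta^2\le5^dC_1\Lambda\|v\|_\ta^2$. The remainder $v_0=v-\sum_iv_i$ lies in $V_0^{\rm loc}$, and $\|v_0\|_\ta^2\le C\Lambda\|v\|_\ta^2$ by \eqref{eq:overlap}. Apply \eqref{eq:lions} again.
\end{proof}

\section{The dimension of the coarse space}\label{sec:count}
It remains to bound $n_g(\Lambda)$. We consider two cases, and all results of this section hold for both families of gates.
\begin{itemize}
\item \textbf{Case 1}: The coefficients are arbitrary. We count disjoint fast paths.
\item \textbf{Case 2}: The high-permeability region consists of pieces of bounded internal contrast. We count what a random cross-section meets.
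\end{itemize}
Both rest on the next two lemmas.

A \emph{cut} of $g$ is a partition of the nodes into sets $L,Z,R$ with $X_g\cap R=\emptyset$ and $Y_g\cap L=\emptyset$. An edge is \emph{cut} if it joins $L$ to $R$. Such edges lie in $O_g$. Write $\mathcal D(v)=\sum_{e\subset O_g}c_e(D_ev)^2$.

\begin{lem}\label{lem:cut}
For every cut and every $v\in V_h$ that vanishes on $Z$,
\[
 s_g(v,v)\le2\sum_{e\ \rm cut}c_e|D_e\theta_g|\,\overline{v^2}_e+4\mathcal D(v).
\]
\end{lem}
\begin{proof}
The nodal function $w=(\theta_g-1_L)v^2$ vanishes on $X_g\cup Y_g$. On a cut edge,
\[
 D_e(1_Lv^2)=\tfrac12D_e(v^2)\pm\overline{v^2}_e .
\]
On any other edge with an end in $L$ we have $D_e(1_Lv^2)=D_e(v^2)$, because $v=0$ on $Z$. On the remaining edges $D_e(1_Lv^2)=0$. Hence
\[
 D_ew=\overline{v^2}_e\,D_e\theta_g+\zeta_eD_e(v^2)\mp1_{\{e\ \rm cut\}}\overline{v^2}_e,\qquad|\zeta_e|\le1 .
\]
Insert this in \eqref{eq:harmonic} and use $|D_e(v^2)|\le2(\overline{v^2}_e)^{1/2}|D_ev|$. The Cauchy--Schwarz inequality gives
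\[
 s_g(v,v)\le\sum_{e\ \rm cut}c_e|D_e\theta_g|\,\overline{v^2}_e+2s_g(v,v)^{1/2}\mathcal D(v)^{1/2}.
\]
The last term is at most $\frac12s_g(v,v)+2\mathcal D(v)$.
\end{proof}

\begin{lem}\label{lem:avg}
Let $p_e>0$ and $B\ge0$ be fixed numbers. Consider a random cut of $g$, a random subspace $W\subset V_{h,0}$ of codimension $r$, and a random nonnegative quadratic form $b$, with finitely many outcomes. Assume that
\begin{enumerate}
\item[(i)] each edge $e$ is cut with probability at most $p_e$;
\item[(ii)] each $v\in W$ vanishes on $Z$ and satisfies $\sum_{e\ \rm cut}p_ec_e\overline{v^2}_e\le b(v)$;
\item[(iii)] $\E\,b(v)\le B\|v\|_{\ta(\Omega_g)}^2$ for all $v\in V_{h,0}$.
\end{enumerate}
Then, for $0<\eps\le1$ and $\Lambda\ge C\eps^{-2}(1+B)$,
\[
 n_g(\Lambda)\le(1+\eps)\,\E\,r .
\]
\end{lem}
\begin{proof}
Define the random nonnegative quadratic form
\[
 Q(v)=\frac\eps4\sum_{e\ \rm cut}\frac{c_e}{p_e}(D_e\theta_g)^2\,\overline{v^2}_e+\frac4\eps\,b(v)+4\mathcal D(v).
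\]
We have $2|D_e\theta_g|\le\frac{\eps}{4p_e}(D_e\theta_g)^2+\frac{4p_e}\eps$. So Lemma~\ref{lem:cut} and (ii) give $s_g(v,v)\le Q(v)$ on $W$. By (i), (iii) and \eqref{eq:equiv},
\[
 \E\,Q(v)\le\frac\eps4s_g(v,v)+\Bigl(\frac{4B}\eps+C\Bigr)\|v\|_{\ta(\Omega_g)}^2 .
\]
On $U=V_{\mathrm{aux},g}$ the form $s_g$ is an inner product and $\|v\|_{\ta(\Omega_g)}^2\le s_g(v,v)/\Lambda$. The condition on $\Lambda$ therefore gives $\E\,Q(v)\le\frac\eps2s_g(v,v)$ on $U$.

Let $\operatorname{tr}Q$ be the sum of the values of $Q$ on an $s_g$-orthonormal basis of $U$. It does not depend on the basis. For each outcome, extend an orthonormal basis of $U\cap W$ to one of $U$. This shows that
\[
 \operatorname{tr}Q\ge\dim(U\cap W)\ge n_g(\Lambda)-r .
\]
A basis that does not depend on the outcome shows that $\E\operatorname{tr}Q\le\frac\eps2n_g(\Lambda)$. Thus $(1-\frac\eps2)n_g(\Lambda)\le\E\,r$, and $(1-\frac\eps2)^{-1}\le1+\eps$.
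\end{proof}
The random cuts appear only in the analysis. The eigenproblem \eqref{eq:eig} meets all the bounds below simultaneously.

\subsection{The dimension for Case 1}
Give each edge of an element $T$ the length
\[
 \ell_e=\ell_T=\sqrt{m_T/c_T}=\frac{h_T}{\sqrt{\alpha_T\Delta t}},\qquad\alpha=\kappa/\phi .
\]
A \emph{crossing} of $g$ is a simple path of edges $e\subset O_g$ from $X_g$ to $Y_g$. Let $\nu_g(t)$ be the largest number of node-disjoint crossings that each have length less than $t$ and use no element touching $\partial\Omega$. Let $\nu(t)$ be the sum of $\nu_g(t)$ over the slabs.

\begin{thm}\label{thm:menger}
For arbitrary $\kappa$, $\phi$ and $\Delta t$, and for $0<t\le1$ and $0<\eps\le1$,
\[
 n_g(\Lambda)\le(1+\eps)\,\nu_g(t)\qquad\text{if }\Lambda\ge C(\eps t)^{-2}.
\]
Consequently $N\bigl(C(\eps t)^{-2}\bigr)\le(1+\eps)\nu(t)$.
\end{thm}
\begin{proof}
Put $p_e=1/t$ if the element of $e$ touches $\partial\Omega$, and $p_e=\ell_e/t$ otherwise. For $v\in V_{h,0}$ and $e\subset T$,
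\begin{equation}\label{eq:pe}
 p_e^2c_e\overline{v^2}_e\le Ct^{-2}\|v\|_{\ta(T)}^2 .
\end{equation}
In the first case this holds because $v$ vanishes at a node of $T$. In the second it holds because $\ell_T^2c_T=m_T$.

Write $p(\gamma)=\sum_{e\in\gamma}p_e$, and consider the following linear program over all crossings $\gamma$:
\[
 \max\Bigl\{\sum_\gamma w_\gamma\bigl(1-p(\gamma)\bigr):\ w_\gamma\ge0,\ \sum_{\gamma\ni x}w_\gamma\le1\text{ for each node }x\Bigr\}.
\]
This is the path form of a minimum-cost flow problem with unit node capacities, so it has an integral optimal solution \cite[Chapter~12]{Schrijver}. Such a solution is a family of node-disjoint crossings. Only those with $p(\gamma)<1$ contribute positively, and since $t\le1$ they use no element touching $\partial\Omega$. The optimal value is therefore at most $\nu_g(t)$. By duality there are $y_x\ge0$ such that, with $y(\gamma)=\sum_{x\in\gamma}y_x$,
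\[
 \sum_xy_x\le\nu_g(t),\qquad p(\gamma)+y(\gamma)\ge1\quad\text{for every crossing }\gamma .
\]

Let $\pi^+(x)$ be the minimum of $p(\gamma)+y(\gamma)$ over the paths from $X_g$ to $x$ with edges in $O_g$. One-node paths are allowed, and the minimum is $+\infty$ if there is no path. Put $\pi^-(x)=\pi^+(x)-y_x$. Then $\pi^-=0$ on $X_g$ and $\pi^+\ge1$ on $Y_g$. Also $\pi^-(z)\le\pi^+(x)+p_e$ whenever an edge $e\subset O_g$ joins $x$ and $z$. For $\sigma$ uniform in $(0,1)$, define the cut
\[
 L=\{\pi^+<\sigma\},\qquad Z=\{\pi^-\le\sigma\le\pi^+\},\qquad R=\{\pi^->\sigma\}.
\]
A node $x$ lies in $Z$ with probability at most $y_x$. Name the ends of $e$ so that $\pi^+(x)\le\pi^+(z)$. Then $e$ is cut only if $\pi^+(x)<\sigma<\pi^-(z)$, which has probability at most $p_e$.

Apply Lemma~\ref{lem:avg} with $W=\{v:v|_Z=0\}$ and $b(v)=\sum_{e\ \rm cut}p_ec_e\overline{v^2}_e$. We have $\E\,r\le\nu_g(t)$, and \eqref{eq:pe} gives $B=Ct^{-2}$. The last claim follows from Theorem~\ref{thm:coarse}.
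\end{proof}

This gives the upper bound in \eqref{eq:main}. It also shows what a small high-permeability volume guarantees. From now on we write $\tau=\kappa_0\Delta t/\delta^2$.

\begin{cor}\label{cor:volume}
Let $F$ be a union of elements outside which $\kappa\le\kappa_0\phi$. With no assumption on the coefficients in $F$,
\[
 n\bigl(C(1+\tau)\bigr)\le\frac C\delta\sum_{T\subset F}h_T .
\]
On a quasi-uniform mesh the right-hand side is of order $|F|/(h^{d-1}\delta)$.
\end{cor}
\begin{proof}
Take $t=\frac14(1+\tau)^{-1/2}$ and $\eps=1$. The sum of $h_T$ over the edges of a crossing is at least $\delta/2$. If the crossing has length less than $t$, the edges outside $F$ contribute at most $t\sqrt{\kappa_0\Delta t}\le\delta/4$ to this sum. The edges in $F$ then contribute at least $\delta/4$. Node-disjoint crossings together use at most $d$ edges of any element. Hence $\nu_g(t)\le4d\,\delta^{-1}\sum_{T\subset F\cap O_g}h_T$. Sum over $g$.
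\end{proof}

\subsection{The dimension for Case 2}
\begin{assumption}\label{ass:phases}
The sets $F_1,F_2,\dots$ are unions of elements with disjoint interiors, and $\max_{F_m}\kappa\le\eta_0\min_{F_m}\kappa$ for some $\eta_0\ge1$. Outside $F=\bigcup_mF_m$ we have $\kappa\le\kappa_0\phi$.
\end{assumption}
\begin{assumption}\label{ass:poincare}
Each $F_m$ lies in one coarse cube, and $\int_{F_m}v^2\le C_PH^2\int_{F_m}|\nabla v|^2$ for all $v\in V_h$ with mean zero on $F_m$.
\end{assumption}
For $\phi=1$, these two assumptions together are the geometric hypotheses of \cite{WLL}, whose coarse space has one function for each $F_m$. Assumption~\ref{ass:phases} alone places no restriction on shape or connectivity.

In this subsection $\sigma$ is uniform in $(0,\delta_g)$ and $\Sigma=\{x\in\overline\Omega:\rho_g(x)=\sigma\}$. We use the cut
\[
 L=\{\rho_g<\sigma\},\qquad Z=\emptyset,\qquad R=\{\rho_g\ge\sigma\},\qquad p_e=p_T=h_T/\delta_g .
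\]
An element with a cut edge meets $\Sigma$, and $T$ meets $\Sigma$ with probability at most $p_T$. So condition (i) of Lemma~\ref{lem:avg} holds. The mass term controls the background: the form
\[
 b_0(v)=\sum_{e\ {\rm cut},\ e\not\subset F}p_ec_e\overline{v^2}_e
\]
satisfies
\begin{equation}\label{eq:b0}
 \E\,b_0(v)\le\frac{C\Delta t}{\delta^2}\int_{O_g\setminus F}\kappa v^2\le C\tau\|v\|_{\ta(\Omega_g)}^2 .
\end{equation}

\begin{thm}\label{thm:pieces}
Let $d=2$ or $3$, and let Assumptions~\ref{ass:phases} and~\ref{ass:poincare} hold. Let $\bar m_g$ be the mean number of sets $F_m$ that meet $\Sigma$. For $0<\eps\le1$ and $\Lambda\ge C\eps^{-2}(1+\tau+\eta_0C_PH^2/\delta^2)$,
\[
 n_g(\Lambda)\le(1+\eps)\,\bar m_g,\qquad n(\Lambda)\le\frac C\delta\sum_m\diam F_m .
\]
\end{thm}
\begin{proof}
Let $\langle v\rangle_m$ be the mean of $v$ on $F_m$. Let $W$ consist of the functions with $\langle v\rangle_m=0$ for every $F_m$ that meets $\Sigma$, so that $\E\,r\le\bar m_g$. Condition (ii) holds with
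\[
 b(v)=b_0(v)+\sum_m\ \sum_{e\ {\rm cut},\ e\subset F_m}p_ec_e\overline{(v-\langle v\rangle_m)^2}_e .
\]
Only the sets $F_m\subset\Omega_g$ can meet $\Sigma$. The expectation of the double sum is therefore at most
\[
 \frac{C\Delta t}{\delta^2}\sum_{F_m\subset\Omega_g}\int_{F_m}\kappa\,(v-\langle v\rangle_m)^2
 \le C\eta_0C_P\frac{H^2}{\delta^2}\|v\|_{\ta(\Omega_g)}^2 .
\]
Lemma~\ref{lem:avg} and \eqref{eq:b0} give the first bound. For the second, $F_m$ lies in at most $3^d$ sets $\Omega_g$, and for each of them it meets $\Sigma$ with probability at most $\diam F_m/\delta_g$.
\end{proof}

In the plane the Poincar\'e assumption can be removed, because a cross-section is a union of intervals. The set $\Sigma$ consists of one segment for a slab and at most four for a ring, each of length at least $H$. For all but finitely many $\sigma$, the lines carrying these segments contain no node. The elements meeting one segment then form a sequence in which consecutive elements share a side. A \emph{run} is a maximal block of consecutive elements of this sequence that lie in the same $F_m$. For a slab, the runs correspond to the intervals that make up the sets $F_m\cap\Sigma$.

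\begin{thm}\label{thm:plane}
Let $d=2$ and let Assumption~\ref{ass:phases} hold. Let $\bar n_g$ be the mean number of runs. For $0<\eps\le1$ and $\Lambda\ge C\eps^{-2}(\tau+\eta_0\eps^{-2})$,
\begin{equation}\label{eq:runs}
 n_g(\Lambda)\le(1+\eps)\,\bar n_g+C\eps\,|F\cap\Omega_g|/\delta^2 .
\end{equation}
Consequently,
\begin{equation}\label{eq:crofton}
 n\bigl(C(\tau+\eta_0)\bigr)\le\frac C\delta\sum_m|\partial F_m\cap\Omega|+\frac C{\delta^2}|F| .
\end{equation}
\end{thm}
\begin{proof}
An element that meets $\Sigma$ lies in a strip of width $\delta$, so $p_T\le C$ by shape regularity. Divide each run into groups of consecutive elements, closing a group as soon as its sum of $p_T$ reaches $1/\eps$. Every group $G$ then satisfies $\sum_{T\in G}p_T\le C/\eps$, and all but the last group of a run satisfy $\sum_{T\in G}p_T\ge1/\eps$.

Choose one node in each group, and let $W$ consist of the functions vanishing at these nodes. An element belongs to at most four runs, so
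\[
 \E\,r\le\bar n_g+4\eps\sum_{T\subset F\cap\Omega_g}p_T^2\le\bar n_g+C\eps\,|F\cap\Omega_g|/\delta^2 .
\]
For $v\in W$ and any node $x$ of a group $G$,
\[
 v(x)^2\le\Bigl(\sum_{T\in G}\osc_Tv\Bigr)^2\le\frac C\eps\sum_{T\in G}p_T^{-1}(\osc_Tv)^2 .
\]
Since $d=2$, the weight $c_T=\Delta t\,\kappa_T$ varies by a factor of at most $\eta_0$ on $G$. With \eqref{eq:equiv} we obtain
\[
 \sum_{T\in G}\sum_{e\subset T}p_ec_e\overline{v^2}_e\le C\eta_0\eps^{-2}\sum_{T\in G}p_T^{-1}\|v\|_{\ta(T)}^2 .
\]
Thus condition (ii) holds with
\[
 b(v)=b_0(v)+C\eta_0\eps^{-2}\sum_{T\cap\Sigma\ne\emptyset}p_T^{-1}\|v\|_{\ta(T)}^2 .
\]
In the expectation, the factor $p_T^{-1}$ is cancelled by the probability that $T$ meets $\Sigma$. So (iii) holds with $B=C(\tau+\eta_0\eps^{-2})$, and Lemma~\ref{lem:avg} gives \eqref{eq:runs}.

A run in $F_m$ either ends where its segment crosses $\partial F_m\cap\Omega$, or covers its whole segment. A segment crosses a given element side $E$ with probability at most $|E|/\delta_g$. By Fubini's theorem, it lies entirely in $F$ with probability at most $|F\cap\Omega_g|/(H\delta_g)$. Hence
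\[
 \bar n_g\le\frac C\delta\sum_m|\partial F_m\cap\Omega\cap\Omega_g|+\frac C{\delta^2}|F\cap\Omega_g| .
\]
Take $\eps=1$ and sum over $g$.
\end{proof}

With a single set $F_1=F$, this gives \eqref{eq:perimeter}. The pieces can also be chosen from the coefficient, which removes Assumption~\ref{ass:phases} as well.

\begin{cor}\label{cor:bv}
Let $d=2$ and $\phi=1$, and let $\kappa$ and $\Delta t$ be arbitrary. Put $\xi=\log_2\max\{1,\kappa\Delta t/\delta^2\}$. Then
\[
 n(C)\le\frac C\delta\sum_E|E|\min\{1,|[\xi]_E|\}+\frac C{\delta^2}\,|\{\xi>0\}|,
\]
where $E$ ranges over the interior element sides and $[\xi]_E$ is the jump across $E$.
\end{cor}
\begin{proof}
For $u$ uniform in $(0,1)$, let $F_m=\{m-1+u<\xi\le m+u\}$ for $m\ge1$. Assumption~\ref{ass:phases} holds with $\eta_0=2$ and $\tau=2$. A side $E$ lies on some $\partial F_m$ with probability at most $\min\{1,|[\xi]_E|\}$, and it lies on at most two of them. Average \eqref{eq:crofton} over $u$.
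\end{proof}

\section{Lower bounds and examples}\label{sec:lower}
In this section the gates are slabs. For a union of elements $G\subset O_g$, let $\capa(G)$ be the minimum of $\Delta t\int_G\kappa|\nabla w|^2$ over the $w\in V_h$ with $w=1$ on $G\cap X_g$ and $w=0$ on $G\cap Y_g$.

\begin{lem}\label{lem:lower}
Let $G_1,\dots,G_n$ be disjoint unions of elements, each contained in a specified slab. Let $v_q\in V_{h,0}$ equal $1$ on $G_q$ and $0$ on the other sets. Suppose that
\[
 \Bigl\|\sum_q\beta_qv_q\Bigr\|_\ta^2\le\lambda\sum_q\beta_q^2\capa(G_q)\qquad\text{for all }\beta\in\mathbb R^n .
\]
Then every coarse space of dimension less than $n$ has $\cond(V_0)\ge1/(2^d\lambda)$.
\end{lem}
\begin{proof}
Let $v=\sum_q\beta_qv_q=\sum_{i\ge1}u_i$ with $u_i\in V_i$, and let $g$ be the slab of $G_q$. Each $\mathcal N_i$ misses $X_g$ or $Y_g$. The sum of those $u_i$ for which $\mathcal N_i$ misses $Y_g$ therefore vanishes on $Y_g$ and equals $v$ on $X_g$. By \eqref{eq:overlap},
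\[
 \beta_q^2\capa(G_q)\le2^d\sum_i\|u_i\|_{\ta(G_q)}^2 .
\]
Summing over $q$ and using \eqref{eq:lions}, we get $\|v\|_\ta^2\le2^d\lambda\,\ta(P^{-1}v,v)$ on an $n$-dimensional space. Hence $P$ has $n$ eigenvalues that are at most $2^d\lambda$. The span of their eigenvectors contains a nonzero vector orthogonal to $V_0$, so $\lambda_{\min}(P_0+P)\le2^d\lambda$.
\end{proof}

\subsection{A prescribed diffusivity field}
We use the induced Menger theorem of Hendrey, Norin, Steiner and Turcotte \cite[Theorem~1.5]{HNST}. It provides a constant $C_\Delta$ with the following property. In a graph of maximum degree at most $\Delta$, for any vertex sets $\mathcal A,\mathcal B$ and any $k$, either there are $k$ disjoint and pairwise nonadjacent $\mathcal A$--$\mathcal B$ paths, or fewer than $C_\Delta k$ vertices meet every $\mathcal A$--$\mathcal B$ path.

\begin{thm}\label{thm:lower}
Let $\alpha$ be any positive elementwise constant function, and let $\Delta t>0$ and $0<t\le1$. There are coefficients $\kappa,\phi$ with $\kappa/\phi=\alpha$ for which every coarse space of dimension less than $c\,\nu(t)$ has $\cond(V_0)\ge c\,t^{-2}$.
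\end{thm}
\begin{proof}
Classify the slabs by their direction and the parity of $j$. Slabs in one class are disjoint, and some class contributes at least $\nu(t)/(2d)$ to $\nu(t)$. We use only this class.

Take a slab $g$ with $k=\nu_g(t)\ge1$, and $k$ crossings as in the definition of $\nu_g(t)$. Form a graph whose vertices are the elements they use, two elements being adjacent if they share a node. Its degree is at most $C$. Let $\mathcal A$ and $\mathcal B$ be the vertices with a node in $X_g$ and in $Y_g$, respectively. Each crossing gives an $\mathcal A$--$\mathcal B$ walk, and an element is used by at most $d+1$ crossings. A set meeting all $\mathcal A$--$\mathcal B$ paths thus has at least $k/(d+1)$ vertices.

Let $k'\ge1$ be the largest number of disjoint, pairwise nonadjacent $\mathcal A$--$\mathcal B$ paths. The cited theorem gives $k/(d+1)<C_\Delta(k'+1)$, so $k'\ge ck$. The sum of $\ell_T$ over the whole graph is less than $kt$. At least half of the $k'$ paths therefore have $\sum\ell_T\le2kt/k'\le Ct$.

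Collecting these paths over the class, we obtain $n\ge c\,\nu(t)$ chains of elements $G_1,\dots,G_n$. They share no node, do not touch $\partial\Omega$, cross their slabs, and satisfy $\sum_{T\subset G_q}\ell_T\le Ct$. Multiplying $\kappa_T$ and $\phi_T$ by a common factor preserves $\alpha_T$, and $m_T/c_T=\ell_T^2$. So on the chains we can arrange that
\[
 c_T=1/\ell_T,\qquad m_T=\ell_T .
\]
For $w$ as in the definition of $\capa(G_q)$,
\[
 1\le\Bigl(\sum_{T\subset G_q}\osc_Tw\Bigr)^2\le\sum_{T\subset G_q}\ell_T\ \sum_{T\subset G_q}c_T(\osc_Tw)^2,
\]
so $\capa(G_q)\ge c/t$.

Let $v_q$ be $1$ at the nodes of $G_q$ and $0$ at all other nodes. The function $\sum_q\beta_qv_q$ is constant on each chain, and its energy on the chains is at most $Ct|\beta|^2$. On all other elements, choose the common factor so small that the remaining energy is at most $t|\beta|^2$ for all $\beta$. Lemma~\ref{lem:lower} now applies with $\lambda=Ct^2$.
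\end{proof}
Taking $t$ to be a small constant multiple of $\Lambda^{-1/2}$ gives the lower bound in \eqref{eq:main}.

\subsection{Two-phase permeability fields}
We now take $\phi=1$, $\Delta t=H^2$ and $\delta=H/2$, with $\kappa=\eta$ on $F$ and $\kappa=1$ elsewhere. The mesh is the standard simplicial subdivision of a cubic grid of size $h$ that resolves the sets below. Choose $n$ disjoint closed cubes $S_q\subset(H/4,3H/4)^{d-1}$ of side $a$, and define the rods
\[
 G_q=[3H/4,\,5H/4]\times S_q .
\]
They cross the slab around $x_1=H$ and meet no other slab. Let $v_q$ interpolate a fixed smooth function that equals $1$ on $G_q$ and vanishes on $\partial\Omega$ and on the other rods. Below, $C'$ may depend on the rods but not on $h$ or $\eta$. Fix any $\Lambda$.

\paragraph{Straight channels.}
Let $F=\bigcup_qG_q$. Then $\|\sum_q\beta_qv_q\|_\ta^2\le C'|\beta|^2$. Integration along lines parallel to the $x_1$-axis gives $\capa(G_q)\ge\Delta t\,\eta a^{d-1}/\delta$. By Lemma~\ref{lem:lower}, $N(\Lambda)\ge n$ for large $\eta$.

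With the $2n$ half rods as the sets $F_m$, we have $\sum_g\bar m_g=n$, and in the plane also $\sum_g\bar n_g=n$. The area term in \eqref{eq:runs} tends to zero with $a$. So the factor $1+\eps$ in Theorems~\ref{thm:pieces} and~\ref{thm:plane} cannot be replaced by any number below one. For $a=h$ the bound in Corollary~\ref{cor:volume} is at most $Cn$, so its order is sharp. Since $|F|=n\delta h^{d-1}$, a region of arbitrarily small volume can require arbitrarily many coarse functions.

\paragraph{Broken channels.}
Keep the sets $G_q$, but remove from $F$, in each rod, $k$ equally spaced transverse layers of thickness $h$. The energy bound is unchanged, and the Cauchy--Schwarz inequality along lines gives
\[
 \capa(G_q)\ge\frac{\Delta t\,a^{d-1}}{kh+\delta/\eta}.
\]
For fixed $a$ and $k$ we again have $N(\Lambda)\ge n$ when $h$ is small and $\eta$ is large, although no connected component of $F$ crosses the overlap. If $a\le\delta/k$, the pieces have diameter at most $C\delta/k$, and $\delta^{-1}\sum_m\diam F_m\le Cn$. Small pieces therefore cannot be left out of the count, and their weight in Theorem~\ref{thm:pieces} has the right order.

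\paragraph{Three dimensional case.}
Let $d=3$ and place the squares $S_q$ in one row. Let $F$ consist of the rods and one flat sheet of thickness $h$ that joins them along their whole length. Now
\[
 \Bigl\|\sum_q\beta_qv_q\Bigr\|_\ta^2\le C'(1+\eta h)|\beta|^2,\qquad\capa(G_q)\ge\Delta t\,\eta a^2/\delta .
\]
Thus $N(\Lambda)\ge n$ when $h$ is small and $\eta\ge1/h$. On the other hand, every cross-section $F\cap\{x_1=\sigma\}$ is connected. Since $na\le H/2$, the volume of $F$ is at most $CH^3$ and its surface area is at most $CH^2$, for every $n$. Hence volume, surface area and the number of components of the cross-sections do not bound $N(\Lambda)$ in three dimensions.

\section{Conclusion}
For Cartesian overlapping decompositions, the number of dominant components is bounded by the number of disjoint paths that cross an overlap within one time step. Up to constants, no better bound can be given in terms of the diffusivity alone. When the high-permeability pieces have bounded internal contrast and the mass matrix controls the background, it is enough to count what a random cross-section meets. In the plane this gives a bound by perimeter and area with no hypothesis on shape. In three dimensions some further hypothesis is necessary, and a Poincar\'e inequality on each piece is sufficient.

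\end{document}
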